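# The Policy Gradient Formula Can Point Anywhere in Countable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy gradient theorem of Sutton, McAllester, Singh and Mansour is stated for every Markov decision process (MDP). We show that on a countable state space its two sides can both exist at every parameter value and yet be unrelated. For a Gibbs policy with binary features, we construct MDPs with bounded rewards, ergodic under every policy, in which the average reward is analytic while the weight vector of the exact compatible critic is any prescribed continuous function of the action probabilities. With two actions and one parameter the formula can equal minus the gradient, and policy iteration then descends toward the worst policy. For bounded rewards and bounded score functions we also find the exact order of the return-time tail at which the two sides can first disagree. It is $t^{-3/2}\sqrt{\log\log t}$ when returns are timed by a clock that the agent cannot influence, and $t^{-3/2}$ in general.

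&nbsp;

Actor–critic methods rest on the identity

$$\nabla\rho(\theta)=g(\theta),\qquad g(\theta):=\sum_s d^\pi(s)\sum_a\nabla\pi(s,a)\,Q^\pi(s,a),\tag{1}$$

where $\rho$ is the performance of the policy $\pi$ with parameter $\theta$, $d^\pi$ is its state distribution, and $Q^\pi$ is its action-value function. Sutton, McAllester, Singh and Mansour (2000), hereafter SMSM, state (1) without restricting the state space. They show that a compatible critic reproduces $g$ exactly, and conclude that policy iteration with such a critic drives the gradient to zero. Function approximation is indispensable when there are infinitely many states, so it matters how far these conclusions extend to that case.

Later work supplies sufficient conditions. Formulas of the form (1) have been justified under geometric ergodicity (Glynn and L'Ecuyer, 1995; Heidergott, Hordijk and Weisshaupt, 2006) and under Lyapunov conditions that allow slower mixing (Rhee and Glynn, 2017). Two kinds of failure are also known. First, an expectation determined by an unbounded number of coin tosses need not be differentiable in the bias of the coin (Keane and O'Brien, 1994; Holtz, Nazarov and Peres, 2011). One side of the identity is then missing. Second, Nota and Thomas (2020) showed that an update which omits a discount factor can lead to the worst policy. That update is not (1).

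Here we exhibit a failure of (1) itself in which nothing is missing. Performance is analytic, the action values are finite, and the series for $g$ converges absolutely to a continuous function. Nevertheless $g$ carries no information about $\nabla\rho$. Our average-reward examples have bounded features and heavy-tailed return times. There are also discounted examples, with unbounded features. Finite MDPs are not affected.

We then prove that the tails in the average-reward examples cannot be made lighter in order. The exponent $3/2$ is suggested by the results of Holtz, Nazarov and Peres, in which one derivative corresponds to a tail of order $t^{-1/2}$; rewards that accrue at every step cost one more power. Their question, however, is whether a derivative exists. Ours is whether two quantities that exist must be equal, and for an autonomous clock the answer is governed by an iterated logarithm.

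## 1 Prescribed Gradient Theorem

States and actions are countable, and the expected rewards $r(s,a)$ are bounded. We write $r_t=r(s_t,a_t)$. The policy is positive and differentiable in $\theta\in\mathbb R^l$, and $\psi=\nabla\log\pi$ is its *score*.

In the average-reward formulation we assume *ergodicity* in the following sense. There is an aperiodic state $o$ such that $T=\min\{t\ge1:s_t=o\}$ has finite mean from every state and every state–action pair. Trajectories start at $o$ unless we say otherwise. The limiting state distribution then exists and is independent of the start state, and

$$d^\pi(s)=\frac{E\sum_{t<T}1\{s_t=s\}}{ET},\qquad \rho=\frac{E\sum_{t<T}r_t}{ET}.$$

We use the relative values

$$Q^\pi(s,a)=E\Big\{\sum_{t<T}(r_t-\rho)\,\Big|\,s_0=s,\ a_0=a\Big\},$$

with $V^\pi=\sum_a\pi Q^\pi$ and advantage $A^\pi=Q^\pi-V^\pi$. SMSM instead define action values by the series

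$$\sum_{t\ge0}E\{r_t-\rho\mid s_0=s,\ a_0=a\}.\tag{2}$$

When (2) converges it differs from $Q^\pi$ by a constant, which does not affect $g$.[1]

The advantage is *integrable* if $\sum_{s,a}d^\pi(s)\pi(s,a)|A^\pi(s,a)|<\infty$. If the score is also bounded, then

$$g=\sum_{s,a}d^\pi(s)\,\pi(s,a)\,\psi(s,a)\,A^\pi(s,a),\tag{3}$$

and this double series converges absolutely.

An MDP is *clocked* if the probability of moving to $o$ at the next step, given all states and actions so far, depends only on the time since the last visit to $o$. In a clocked MDP, $T$ has the same law under every policy.

Our basic policy is the Gibbs distribution on actions $a\in\{0,1\}^l$ with features $\phi_{sa}=a$ in every state. The bits of $a$ are then independent, with means $p_i=1/(1+e^{-\theta_i})$. The score is $a-p$, and its covariance is $\Lambda(p)=\operatorname{diag}(p_i(1-p_i))$. We call this the *product policy*.

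**Theorem 1 (Prescribed Gradient).** Let $u:\{0,1\}^l\to\mathbb R$ be arbitrary, and let $U(p)$ be its mean under the product policy. Let $H:[0,1]^l\to\mathbb R^l$ be continuous. There is a countable MDP with bounded rewards such that, for every $\theta$, the sum over states in (1) converges absolutely and

$$\rho(\theta)=U(p),\qquad g(\theta)=\Lambda(p)H(p).\tag{4}$$

The MDP can be taken to be of any one of the following kinds.

(a) Average reward, with the product policy, clocked, and with $\Pr\{T>t\}=O(t^{-3/2}\sqrt{\log\log t})$. Here the series (2) converges absolutely to $Q^\pi$.

(b) Average reward, with the product policy, and with $\sup_\theta\Pr_\theta\{T>t\}=O(t^{-3/2})$.

(c) Discounted from a start state, with any given $\gamma\in(0,1)$ and a Gibbs policy. Each state has finitely many actions, but their number and their features are unbounded over states.

In (a) and (b) the advantage is integrable at every $\theta$, and ergodicity holds under every stationary policy, Gibbs or not.

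**Proof:** See the appendix.

For example, take $l=1$, $u(a)=a$ and $H\equiv-1$. Then $\rho=p$ and

$$g(\theta)=-\rho'(\theta)\ne0\qquad\text{for all }\theta.$$

If episodes in (a) are ended at time $T$, both $\rho$ and $g$ are multiplied by the constant $ET$. The undiscounted episodic form of (1) therefore fails as well.

The construction resembles a debt that is rolled over forever. The environment divides the actions into blocks of doubling length, and pays the agent in proportion to the difference between the mean actions of consecutive blocks. Each payment has mean zero, so performance is unchanged. Each block after the first enters two payments with opposite signs, so its actions receive almost no net credit. The first block enters only one payment, and the critic records an advantage there that nothing offsets. Equivalently, the construction gives a continuous function of infinitely many bits, with finite total influence, that violates the derivative formula of Russo (1981).

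The proof in SMSM differentiates the Bellman equation, averages over $d^\pi$, and cancels two copies of $\sum_sd^\pi(s)\nabla V^\pi(s)$. In (a) each $V^\pi(s)$ is a polynomial in $p$, so the differentiation is valid. It is the cancellation that fails, because the cancelled series need not converge absolutely.

## 2 Application to Policy Iteration with a Compatible Critic

For the product policy the compatible critic is $f_w(s,a)=w^T(a-p)$. The policy iteration of SMSM chooses $w_k$ to solve

$$\sum_sd^\pi(s)\sum_a\pi(s,a)\,[Q^\pi(s,a)-f_w(s,a)]\,\nabla_wf_w(s,a)=0\tag{5}$$

at $\theta_k$, and then sets $\theta_{k+1}=\theta_k+\alpha_k\sum_sd^\pi(s)\sum_a\nabla\pi(s,a)f_{w_k}(s,a)$.

Their convergence theorem assumes bounded rewards, bounded second derivatives of $\pi$, and step sizes with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. It concludes that $\rho(\theta_k)$ converges and $\nabla\rho(\theta_k)\to0$. The MDPs of Theorem 1(a) meet these hypotheses, but either conclusion can fail.

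**Theorem 2 (Misdirected Policy Iteration).** Each of the following occurs in some MDP of Theorem 1(a), for every positive step-size sequence with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

(i) With $l=1$, from every $\theta_0$, the performance $\rho(\theta_k)$ decreases strictly to $\inf_\theta\rho$.

(ii) With $l=1$, from every $\theta_0$, the iterates converge to an arbitrarily prescribed $\theta^*$, and $\rho'(\theta^*)\neq0$.

(iii) With $l=2$, from every $\theta_0\ne0$, the sequence $\rho(\theta_k)$ has no limit.

**Proof:** Equation (5) reads $g-\Lambda w=0$. Its unique solution is $w=H(p)$, and the update is $\theta_{k+1}=\theta_k+\alpha_kg(\theta_k)$. In all three cases take $u(a)=a_1$, so that $\rho=p_1$.

For (i), take $H\equiv-1$. Then $\theta_k$ decreases by $\alpha_kp(1-p)$ at each step. A finite limit would contradict $\sum_k\alpha_k=\infty$.

For (ii), take $H(p)=p^*-p$, where $p^*$ corresponds to $\theta^*$. By the mean value theorem,

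$$\theta_{k+1}-\theta^*=(1-\alpha_kc_k)(\theta_k-\theta^*),$$

where $c_k\in(0,1/16]$ is bounded away from zero while $\theta_k$ is bounded. The distance to $\theta^*$ is eventually nonincreasing. Hence $\inf_kc_k>0$, and the distance tends to zero.

For (iii), identify $\theta$ with a complex number $z$ and take $g(z)=e^{-|z|^2}(1-|z|^2+i)z$. This is allowed because $H=\Lambda^{-1}g$ extends continuously by zero to the boundary of the square. The update is

$$z_{k+1}=z_k\,[1+\beta_k(1-|z_k|^2+i)],\qquad\beta_k=\alpha_ke^{-|z_k|^2}.$$

The factor in brackets is never zero and tends to one. For large $k$ its modulus exceeds one if $|z_k|^2\le1$, and is less than one if $|z_k|^2\ge2$. Thus $|z_k|$ stays bounded away from zero and infinity. The argument of $z_k$ therefore eventually advances by amounts comparable to $\alpha_k$, which tend to zero and have infinite sum. It follows that $\liminf\operatorname{Re}z_k<0<\limsup\operatorname{Re}z_k$. Q.E.D.

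These failures do not require the advantage to have infinite variance. The appendix ends with a version of (i), with tail $O(t^{-3/2}\log t)$, in which the advantage has finite moments of every order.

## 3 Policy Gradient with Lighter Tails

We now show that neither $O$ in Theorem 1 can be replaced by $o$, even if one asks for disagreement at only one parameter value and allows any policy with bounded score.

**Theorem 3 (Optimality of the Tails).** Consider an ergodic average-reward MDP with bounded rewards, and a policy with $|\psi|\le B$ for all states, actions and parameters. Let the advantage be integrable at $\theta$.

(a) If the MDP is clocked, $\Pr\{T>t\}=o(t^{-3/2}\sqrt{\log\log t})$, and $\rho$ is differentiable at $\theta$, then $\nabla\rho(\theta)=g(\theta)$.

(b) If $\Pr_{\theta'}\{T>t\}=o(t^{-3/2})$ uniformly for $\theta'$ near $\theta$, then $\rho$ is differentiable at $\theta$ and $\nabla\rho(\theta)=g(\theta)$.

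The proof uses the performance difference identity of Kakade and Langford (2002), stopped when the two policies become distinguishable. In (a), integrability lets us postpone stopping along a suitable sequence of perturbation sizes. The iterated logarithm enters much as it does in Farrell's (1964) lower bound for sequential tests.

**Proof:** Scale the rewards so that $|r|\le1$. Let $\theta'=\theta+hv$, with $|v|=1$ and $0<\delta:=Bh\le1$. Primes refer to $\theta'$, and unprimed quantities to $\theta$. Let $\mathcal F_t$ be the history through $s_{t\wedge T}$, and put

$$L_t=\prod_{i<t\wedge T}\frac{\pi'(s_i,a_i)}{\pi(s_i,a_i)},\qquad Z=\sum_{t<T}(r_t-\rho(\theta)).$$

Then $EZ=0$ and $E'Z=[\rho(\theta')-\rho(\theta)]\,E'T$.

*A stopped identity.* Let $\tau\le T$ be a bounded stopping time, and let $M_t=E\{Z\mid\mathcal F_t\}$. On $\{t<T\}$, the increment $M_{t+1}-M_t$ has conditional mean $A^\pi(s_t,a_t)$ given $\mathcal F_t$ and $a_t$, under either policy. Since $\sum_a\pi A^\pi=0$,

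$$E'M_\tau=\Phi:=E\sum_{t<\tau}L_t\sum_a[\pi'(s_t,a)-\pi(s_t,a)]\,A^\pi(s_t,a).$$

Also $E'M_\tau=E\{L_\tau Z\}$. The rewards before $\tau$ contribute equally to $E\{L_\tau Z\}$ and to $E'Z$. Therefore

$$|E'Z-\Phi|\le2E'\{T-\tau\}+2E\{L_\tau(T-\tau)\}.\tag{6}$$

Let $x_t=1\{t<T\}\sum_a\pi(s_t,a)|A^\pi(s_t,a)|$. Integrability says that $\sum_tEx_t<\infty$. Because $|\pi'-\pi|\le2\delta\pi$, the $t$th summand of $\Phi/h$ is at most

$$2B\,L_t\,x_t\,1\{t<\tau\}\tag{7}$$

in absolute value. For both stopping rules below, each fixed $t<T$ satisfies $t<\tau$ once $h$ is small enough. So, as $h\to0$, the $t$th summand tends to $1\{t<T\}\,v^T\sum_a\nabla\pi(s_t,a)A^\pi(s_t,a)$. The expectations of these limits sum to $(ET)\,v^Tg$.

We also need a fact about $\log L_t$. Each increment $\xi$ lies in $[-\delta,\delta]$ and has $E'\{e^{-\xi}\mid\mathcal F_t\}=1$. Hoeffding's lemma then gives $E'\{\xi\mid\mathcal F_t\}\le\delta^2/2$. Under $\theta$ the conditional mean is at most zero, by Jensen's inequality. Thus, under either policy, $\log L_t$ is a martingale plus a drift of at most $t\delta^2/2$. The martingale increments have variance at most $\delta^2$, have size at most $2\delta$, and vanish after $T$.

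*Part (a).* For each integer $j\ge3$ take

$$\delta=2^{-j^2},\qquad n_0=2^{-j}\delta^{-2},\qquad n_1=\lfloor\delta^{-2}\log j\rfloor.$$

The intervals $[n_0,n_1)$ for different $j$ are disjoint. The numbers $W_j=\sum_{n_0\le t<n_1}Ex_t$ are therefore summable, and so $jW_j\to0$ along some subsequence. We work along that subsequence.

Let $\kappa$ be the first $t$ at which one of the following holds:

- $t<n_0$ and $\log L_t\ge1$;
- $L_t\ge j$;
- $t=n_1$.

Put $\tau=\kappa\wedge T$. By (7), the summands of $\Phi/h$ with $t<n_0$ are dominated by $2eBx_t$, and the others contribute at most $2BjW_j$. Dominated convergence gives $\Phi/h\to(ET)\,v^Tg$.

It remains to show that the right side of (6) is $o(\delta)$. Since the MDP is clocked, the conditional mean of $T-\tau$ given $\mathcal F_\tau$ is the same under both policies. Both expectations on the right of (6) thus equal

$$\sum_t\Pr\{T>t\}\,{\Pr}'\{\kappa\le t\mid T>t\}.\tag{8}$$

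Again because the MDP is clocked, conditioning on $T>t$ only replaces each transition law by that law conditioned on avoiding $o$. Actions are still drawn from $\pi'$, so our description of $\log L$ still applies.

The drift is at most $1/2$ up to time $n_0$, and at most $\frac12\log j$ up to time $n_1$. By Kolmogorov's maximal inequality, the first stopping condition is met by time $t$ with conditional probability at most $4\delta^2\min(t,n_0)$. For $t<n_1$, the second is met with conditional probability at most $4t\delta^2/(\log j)^2\le4t/n_1$. Hence, for all $t$,

$${\Pr}'\{\kappa\le t\mid T>t\}\le4\cdot2^{-j}\min(t/n_0,1)+4\min(t/n_1,1).$$

The tail hypothesis gives

$$\sum_t\Pr\{T>t\}\min(t/n,1)=o\big(n^{-1/2}\sqrt{\log\log n}\big).$$

Both $\log\log n_0$ and $\log\log n_1$ are $O(\log j)$. So (8) is

$$o\big(2^{-j/2}\delta\sqrt{\log j}\big)+o\Big(\frac{\delta}{\sqrt{\log j}}\sqrt{\log j}\Big)=o(\delta).$$

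As $E'T=ET$, we conclude that $[\rho(\theta+hv)-\rho(\theta)]/h\to v^Tg$ along the subsequence. Differentiability now gives $v^T\nabla\rho=v^Tg$ for every $v$.

*Part (b).* Let $h\to0$ along any sequence, and allow the unit vectors to vary and converge to $v$. Put $n=\lfloor\delta^{-2}\rfloor$. Let $\kappa$ be the first $t$ with $\log L_t\ge1$ or $t=n$, and put $\tau=\kappa\wedge T$. Then $L_t\le e^2$ for $t\le\tau$, and dominated convergence again gives $\Phi/h\to(ET)\,v^Tg$.

For the remainder, we use

$$T-\tau\le(T-n)^++n\,1\{\kappa<n\}.$$

Under either policy the first term has mean $o(n^{-1/2})=o(\delta)$. If $\kappa<n$, the martingale part of $\log L$ has reached $1/2$. For a martingale $N$ starting at zero, the inequality of Burkholder (1973) states that $E\max_t|N_t|^4\le C\,E[(\sum_t(N_{t+1}-N_t)^2)^2]$. Under either policy, therefore,

$$\Pr\{\kappa<n\}\le C'\delta^4\,E[(T\wedge n)^2]=\delta^4\,o(n^{1/2})=o(\delta^3).$$

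So the right side of (6) is $o(\delta)$.

Finally, $E'T\to ET$, because each truncated mean is continuous in the parameter and the tails are uniformly summable. The difference quotients thus tend to $v^Tg$. By compactness of the unit sphere, $\rho$ is differentiable at $\theta$ with gradient $g$. Q.E.D.

## Footnotes

[1] Put $y_n=\sum_{t<n}E\{r_t-\rho\mid s_0=o\}$, with $y_n=0$ for $n\le0$. The $n$th partial sum of (2) is $E\{\sum_{t<T\wedge n}(r_t-\rho)+y_{n-T}\mid s,a\}$. The difference $y_{n-T}-y_n$ is $O(T)$, and it tends to zero by ergodicity. Hence the partial sum minus $y_n$ tends to $Q^\pi(s,a)$.

## Appendix: Proof of Theorem 1

We first define the payments as functions of an infinite sequence of actions, and then build MDPs that make those payments. Constants $C$ are independent of $n$, $t$ and $\theta$.

**The payments.** Let $b_1,b_2,\ldots$ be independent actions drawn from the product policy. Divide them into consecutive blocks $n=0,1,2,\ldots$ of length $2^n$. Let $X_n$ be the mean action in block $n$. For $n\ge1$, let $X_n'$ and $X_n''$ be the means over its two halves. Then $X_{n-1}$, $X_n'$ and $X_n''$ are independent and identically distributed. Put

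$$\lambda_n=\sqrt{\log_2(n+2)},\qquad\varepsilon_n=2^{1-n/2}\lambda_n.$$

Let $c_n$ clip each coordinate of a vector to $[-4\varepsilon_n,4\varepsilon_n]$, and define

$$D_n=|c_n(X_n'-X_{n-1})|+|c_n(X_n''-X_{n-1})|.$$

We have $D_n\le C\varepsilon_n$ for all action sequences, and $ED_n^2\le C2^{-n}$.

Let $G:[0,1]^l\to\mathbb R^l$ be a continuous function, to be specified later. Choose $n$-Lipschitz functions $G_n$ that converge uniformly to $G$ and satisfy $\sum_n\|G_{n+1}-G_n\|_\infty<\infty$. To obtain them, list the zero function followed by polynomials within $2^{-k}$ of $G$, for $k=1,2,\ldots$, and repeat each entry until $n$ exceeds the Lipschitz constant of the next. Define

$$F_n(x,y)=G_n\Big(\frac{x+y}2\Big)^Tc_n(y-x),\qquad P_n=\frac{F_n(X_{n-1},X_n')+F_n(X_{n-1},X_n'')}2,$$

and $P_0=0$. Since $|P_n|\le CD_n$, the series $Y=\sum_nP_n$ converges absolutely and uniformly. A superscript $(t)$ will mean that $b_t$ has been replaced by an independent copy.

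**Lemma.** For every $\theta$ and every $n$,

$$EP_n=0,\qquad\sum_tE|Y-Y^{(t)}|\le C,\qquad\sum_tE\{(b_t-p)Y\}=-\Lambda(p)G(p).\tag{9}$$

**Proof:** The first statement holds because $F_n(y,x)=-F_n(x,y)$ and the two arguments are exchangeable.

For the other two, write

$$P_n=G_n(p)^T(X_n-X_{n-1})+R_n.\tag{10}$$

The remainder $R_n$ is the average of $K_n(X_{n-1},X_n')$ and $K_n(X_{n-1},X_n'')$, where

$$K_n(x,y)=F_n(x,y)-G_n(p)^T(y-x).$$

The function $K_n$ has Lipschitz constant at most $C(1+n\varepsilon_n)$, which is bounded in $n$. On the box where every coordinate of $x-p$ and $y-p$ is at most $2\varepsilon_n$ in absolute value, no clipping occurs. There

$$K_n(x,y)=\Big[G_n\Big(\frac{x+y}2\Big)-G_n(p)\Big]^T(y-x),$$

and the Lipschitz constant is at most $Cn\varepsilon_n$.

Let $I_n$ be the indicator that some coordinate of $X_{n-1}$, $X_n'$ or $X_n''$ differs from its mean by more than $\varepsilon_n$. Hoeffding's inequality gives

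$$EI_n\le6l\,e^{-4\lambda_n^2}\le6l\,(n+2)^{-4}.$$

Replacing one action moves at most one of the three means, by at most $2^{1-n}\le\varepsilon_n$ in each coordinate. If $I_n=0$, both the old and the new means lie in the box. Hence

$$|R_n-R_n^{(t)}|\le C2^{-n}(n\varepsilon_n+I_n),\qquad E|R_n-R_n^{(t)}|\le C2^{-n}\eta_n,\tag{11}$$

where $\eta_n=n\varepsilon_n+(n+2)^{-4}$ is summable.

An action $b_t$ in block $n\ge1$ affects only $P_n+P_{n+1}$. By (10), the linear parts of these two payments depend on it only through $[G_n(p)-G_{n+1}(p)]^TX_n$. Therefore

$$E|Y-Y^{(t)}|\le C2^{-n}\big(\|G_n-G_{n+1}\|_\infty+\eta_n+\eta_{n+1}\big).$$

Block $n$ has $2^n$ actions, and block $0$ contributes one bounded term. This proves the second statement. It also shows that the last series in (9) converges absolutely, since $E\{(b_t-p)Y^{(t)}\}=0$.

Let $S_n=2^n(X_n-p)$ be the total score of block $n$. The identity $EP_n=0$ involves finitely many actions and holds for all $\theta$. Differentiating it gives $E\{(S_{n-1}+S_n)P_n\}=0$. The partial sums of the last series in (9) therefore telescope:

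$$\begin{aligned}
\sum_{n\le N}E\{S_nY\}&=\sum_{n\le N}E\{S_n(P_n+P_{n+1})\}\\
&=E\{S_NP_{N+1}\}\\
&=-\Lambda(p)G_{N+1}(p)+E\{S_NR_{N+1}\}.
\end{aligned}$$

The last step uses (10) and $E\{S_NX_N^T\}=\Lambda(p)$. The final expectation is the sum, over $t$ in block $N$, of $E\{(b_t-p)(R_{N+1}-R_{N+1}^{(t)})\}$. By (11) its norm is at most $C\eta_{N+1}$, which tends to zero. Q.E.D.

**The average-reward MDPs.** A cycle starts at $o$ and passes through stages $n=0,1,2,\ldots$. In stage $n$ the agent first takes the $2^n$ actions of block $n$. If $n\ge1$, a pause of $\ell_n$ steps follows, whose actions are not recorded; we put $\ell_0=0$. At the end of stage $n$ the process continues with probability $m_{n+1}/m_n$, and otherwise returns to $o$. The state consists of the block actions taken in the current cycle and the position in the current pause. The two versions are

$$\begin{aligned}
\text{(a)}\quad&m_n=2^{-3n/2}\lambda_n,&&\ell_n=2^n;\\
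\text{(b)}\quad&m_n=2^{-3n/2},&&\ell_n=1+\lfloor D_n/m_n\rfloor.
\end{aligned}$$

In both, $m_0=1$, the sequence $m_n$ is strictly decreasing, and stage $n$ is reached with probability $m_n$.

Every step earns $u(a)$. Each step of pause $n$ earns an additional $P_n/(m_n\ell_n)$, so that the pause pays $P_n/m_n$ in total. Dividing by the survival probability is the device used in randomized truncation of series (e.g., Rhee and Glynn, 2015). The rewards are bounded, because $m_n\ell_n=\varepsilon_n/2$ in (a) and $m_n\ell_n\ge D_n$ in (b).

For every action sequence, $m_n(2^n+\ell_n)\le C\varepsilon_n$. Thus $T$ has finite mean from every starting point under every policy. Also $\Pr\{T=1\}=1-m_1>0$, so ergodicity holds.

Under the product policy,

$$\mu(p):=ET=\sum_nm_n(2^n+E\ell_n)$$

is a uniformly convergent series of polynomials on $[0,1]^l$. It is therefore continuous, and it does not depend on $G$. We may now choose

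$$G(p)=\mu(p)\,[\nabla_pU(p)-H(p)].$$

*Tails.* Version (a) is clocked, and stages $0,\ldots,n$ together last at most $2^{n+2}$ steps. This gives the stated tail. In (b), the total length of stages $0,\ldots,n$ has second moment at most $C4^n$, because $ED_n^2\le C2^{-n}$. The number of stages is independent of the block actions. By Markov's inequality,

$$\Pr\{T>t\}\le\sum_n2^{-3n/2}\min(1,C4^n/t^2)=O(t^{-3/2}),$$

uniformly in $\theta$.

*Performance.* By Wald's identity, the terms $u(a_t)-U(p)$ have total mean zero over a cycle. The pauses pay $\sum_nEP_n=0$ in expectation. Hence $\rho=U(p)$.

In (a), the position in the cycle at each time is independent of the actions, and the expected reward at every position is $U(p)$. So $E\{r_t\mid s_0=o\}=\rho$ for every $t$. Rewards from the first return onward therefore contribute nothing to (2), and that series converges absolutely to $Q^\pi$.

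*The formula.* During a pause the action has no effect on the future, so $A^\pi(s,a)=u(a)-U(p)$. Now let $s=(b_1,\ldots,b_{t-1})$ be a state at which an action $b_t$ of block $n$ is chosen. From $s$, stage $k\ge n$ is reached with probability $m_k/m_n$, and then pays $P_k/m_k$. Earlier payments do not depend on $b_t$. Consequently

$$A^\pi(s,b_t)=u(b_t)-U(p)+\frac1{m_n}E\{Y-Y^{(t)}\mid b_1,\ldots,b_t\},\tag{12}$$

while

$$d^\pi(s)=\frac{m_n}{\mu(p)}\Pr\{b_1,\ldots,b_{t-1}\}.$$

The factors $m_n$ cancel. The second statement of (9) shows that the advantage is integrable. The third, together with (3), gives

$$g=\Lambda\nabla_pU+\frac1\mu\sum_tE\{(b_t-p)Y\}=\Lambda\Big(\nabla_pU-\frac G\mu\Big)=\Lambda H.$$

This proves (a) and (b).

**The discounted MDP.** Here $\rho=E\sum_i\gamma^ir_i$ and $d^\pi(s)=\sum_i\gamma^i\Pr\{s_i=s\}$, and $Q^\pi$ is the expected discounted return. Take $G=\nabla_pU-H$, and choose an integer $k$ with $2^{-k/2}<\gamma$.

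The state is the history. The action at time $i$ is the whole string formed by blocks $ki,\ldots,ki+k-1$, and its feature vector is the sum of its entries. Under the Gibbs policy these entries are independent draws from the product policy. The reward at time $i$ is

$$\gamma^{-i}\sum_{n=ki}^{ki+k-1}P_n,$$

plus $u(b_1)$ when $i=0$. It is bounded, by the choice of $k$. The discounted return is $u(b_1)+Y$, so $\rho=U(p)$.

For a state $s$ at time $i$ we have $d^\pi(s)=\gamma^i\Pr\{s\}$, and $Q^\pi(s,a)$ equals $\gamma^{-i}E\{u(b_1)+Y\mid s,a\}$ plus a function of $s$. The term of (1) belonging to $s$ is therefore

$$\Pr\{s\}\sum_tE\{(b_t-p)(u(b_1)+Y)\mid s\},$$

where $t$ ranges over the entries chosen at time $i$. In this expression $Y$ may be replaced by $Y-Y^{(t)}$, and $u(b_1)$ contributes only when $t=1$. By (9), the sum over states converges absolutely, to $\Lambda(\nabla_pU-G)=\Lambda H$. Q.E.D.

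**Moments of the advantage.** In version (a) with $l=1$, $u(a)=a$ and $H\equiv-1$, the function $G$ is constant. Take $G_n=G$, and replace $\lambda_n$ by $n+1$. The proof above goes through unchanged, except that the tail becomes $O(t^{-3/2}\log t)$. Now $K_n$ vanishes on the box, so in block $n\ge1$ equation (12) gives

$$|A^\pi|\le C+C\varepsilon_n^{-1}E\{I_n+I_{n+1}\mid b_1,\ldots,b_t\}.$$

Block $n$ has stationary probability at most $\varepsilon_n$, and $EI_n\le Ce^{-4n^2}$. By Jensen's inequality, every moment of the advantage is finite, uniformly in $\theta$.
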